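# Transient Error Growth of the Adaptive Randomized Extended Bregman-Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive randomized averaging block extended Bregman-Kaczmarz (aRABEBK) method converges linearly, and its adaptive relaxation is meant to shorten the initial phase of the iteration. We ask how large its error can become during that phase. For minimum-norm least-squares problems, the mean-square error under constant relaxation is bounded in terms of the size of the solution. Under adaptive relaxation we show that it can grow like a power of the iteration number. Writing the worst-case exponent as $1-\gamma$, we prove that $1/\gamma-1$ equals $(\kappa-1)^2/\kappa$ up to absolute constant factors, where $\kappa$ is the largest condition number of a block. Growth occurs for every $\kappa>1$, with blocks of two columns, on problems for which constant relaxation has by then reached an exponentially small error. In Hilbert space the adaptive method can diverge on exact data.

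## 1 Introduction

We consider the combined optimization problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad Ax=\hat y,\qquad \hat y=\arg\min_{y\in\mathcal R(A)}g^*(b-y),\tag{1}$$
where $A\in\mathbb R^{m\times n}$, $f$ is strongly convex and $g^*$ measures the data misfit. Its basic instance, $f=g^*=\frac12\|\cdot\|_2^2$, is the minimum-norm least-squares problem, with solution $\hat x=A^\dagger b$. Our theorems concern this instance. Remark 5.2 carries the examples over to the sparse objective.

Dong, Xiao, Yin and Yin [1] solve (1) by the aRABEBK method. An auxiliary sequence $z_k$ uses column blocks to estimate $b-\hat y$, and a primary sequence $x_k$ uses row blocks to follow the moving system $Ax=b-z_{k+1}$. Both take their step lengths from the current block residual. The linear rate proved in [1] matches that of the constant-relaxation variant cRABEBK [2], and the observed gain is attributed to the phase before this rate takes over. We ask what can happen in that phase: *how far from $\hat x$ can adaptive relaxation carry the iterates?*

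Each ingredient of the method is stable on its own. Adaptive row steps for the fixed system $Ax=\hat y$ never increase the error, and the extended method with constant relaxation obeys a bound that does not involve $\sigma_{\min}(A)$. We show that their combination admits no such bound.

### 1.1 Background and related work

The extended Kaczmarz method is due to Zouzias and Freris [3], its averaging block version to Du, Si and Sun [4], and its Bregman version to Schöpfer, Lorenz, Tondji and Winkler [5]. The adaptive rule comes from Necoara [6]. Its use in the primary update was raised in [5, Remark 4.3] and analyzed in [1] and, for least squares, by Zeng, Han, Su and Xie [7].

The closest earlier estimate is [7, Corollary 3.5 and Remark 3.7]. For fixed block size and block conditioning it gives
$$\mathbb E\|x_k-\hat x\|_2^2\le\rho^k\Big(\|\hat x\|_2^2+Ck\,\frac{\|\hat y\|_2^2}{\|A\|_F^2}\Big),\qquad 1-\rho\asymp\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}.$$
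This permits a peak of order $\|\hat y\|_2^2/\sigma_{\min}^2(A)$, which can exceed $\|\hat x\|_2^2$ by the squared condition number of $A$. The linear-rate bounds for constant relaxation also permit such a peak, so they do not separate the two methods. We know of no earlier lower bound.

Without the extension, Jin, Lu and Zhang [8] prove mean-square convergence in infinite dimension for finitely many blocks and truncated adaptive steps. Their rates are for non-adaptive steps.

Several tools below are borrowed. The constant-step estimate is the usual argument for randomized coordinate descent [9]. Coupling an energy with a coefficient norm follows DeVore and Temlyakov [10]. The examples use a differential equation limit [11] and Tikhonov's elimination of fast variables [12]. Turning a vector almost without loss through many small constraint changes is the mechanism behind divergent products of projections [13]. There the order of the projections is chosen freely. Here the blocks are drawn at random and the method chooses every step length itself.

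### 1.2 Main contributions

Let $\kappa$ bound the condition numbers of the blocks, and put
$$\theta=\frac{(\kappa-1)^2}{2\kappa},\qquad\gamma=\frac1{1+\theta}=\frac{2\kappa}{1+\kappa^2}.$$
The solution size $\varrho$ and the time scale $N$ are defined in (2).

1. We prove that $\mathbb E\|x_k-\hat x\|_2^2$ is $O(\varrho^2)$ for cRABEBK and $O(\varrho^2(1+k/N)^{1-\gamma})$ for aRABEBK. The latter lowers the exponent $1$ in the estimate above.
2. For every $\kappa>1$ we prove the corresponding lower bound, with $\theta$ replaced by an absolute multiple of $\theta$. On the same problems, at the same iteration, the relative mean-square error of cRABEBK is at most $3e^{-k/N}$.
3. We deduce that there is a consistent Hilbert-Schmidt problem on which cRABEBK converges while aRABEBK is unbounded in mean square.

### 1.3 Organization

Section 2 fixes notation and Section 3 recalls the two methods. Section 4 proves the upper bounds, Section 5 constructs the examples, and Section 6 concludes.

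## 2 Preliminaries

Unmarked norms are Euclidean, and $\sigma_{\min}$ is the smallest nonzero singular value. The rows and columns of $A$ are partitioned into nonzero blocks $A_{\mathcal I}$ and $A_{\mathcal J}$, respectively. Each block has size at most $\tau$ and satisfies $\sigma_{\max}/\sigma_{\min}\le\kappa$. We assume $\hat y\neq0$ and put $\hat z=b-\hat y$, $a=\|A\|_F^2$ and $a_0=\min_{\mathcal J}\|A_{\mathcal J}\|_F^2$. Define
$$\varrho^2=\|\hat x\|^2+\frac{\|\hat y\|^2}{a_0},\qquad N=\frac{a\varrho^2}{\|\hat y\|^2},\qquad N_A=\frac{a}{\sigma_{\min}^2(A)}.\tag{2}$$
Thus $N_A$ is the time scale of linear convergence, while $N$ does not involve $\sigma_{\min}(A)$. In our examples $\varrho\le2\|\hat x\|$.

**Lemma 2.1.** *Let $M$ be self-adjoint on a real Hilbert space, with $I\preceq M\preceq\kappa^2I$. If $\langle v,q\rangle>0$, then*
$$-2\langle v,Mq\rangle\le\theta\,\|v\|^2\,\frac{\langle q,Mq\rangle}{\langle v,q\rangle}.$$

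*Proof.* Put $d=Mq$. The operator $q\otimes d+d\otimes q$ is bounded below by $\langle q,d\rangle-\|q\|\|d\|$. Hence
$$-2\langle v,d\rangle\langle v,q\rangle\le\|v\|^2\big(\|q\|\|d\|-\langle q,d\rangle\big).$$
From $(M-I)(\kappa^2I-M)\succeq0$ we obtain Kantorovich's inequality $2\kappa\|q\|\|d\|\le(1+\kappa^2)\langle q,d\rangle$. Combining the two proves the claim. ∎

## 3 The Methods

Start from $z_0=b$ and $x_0=0$. At each iteration, draw $\mathcal J$ and $\mathcal I$ independently with probabilities $\|A_{\mathcal J}\|_F^2/a$ and $\|A_{\mathcal I}\|_F^2/a$, and set
$$\begin{aligned}
z_{k+1}&=z_k-\frac{\alpha_k^{(z)}}{\|A_{\mathcal J}\|_F^2}A_{\mathcal J}r^{(z)},& r^{(z)}&=A_{\mathcal J}^\top z_k,\\
x_{k+1}&=x_k+\frac{\alpha_k^{(x)}}{\|A_{\mathcal I}\|_F^2}A_{\mathcal I}^\top r^{(x)},& r^{(x)}&=(b-z_{k+1})_{\mathcal I}-A_{\mathcal I}x_k.
\end{aligned}$$

### 3.1 Constant relaxation

Let $\rho_{\mathcal J}=\|A_{\mathcal J}\|_F^2/\sigma_{\max}^2(A_{\mathcal J})\in[1,\tau]$, and define $\rho_{\mathcal I}$ likewise. The cRABEBK method uses $\alpha^{(z)}=\min_{\mathcal J}\rho_{\mathcal J}$ and $\alpha^{(x)}=\min_{\mathcal I}\rho_{\mathcal I}$. These are the values $1/\beta^{\mathcal J}_{\max}$ and $1/\beta^{\mathcal I}_{\max}$ of [1].

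### 3.2 Adaptive relaxation

With the scaling $\delta_z=\delta_x=1$ recommended in [1], the aRABEBK method uses
$$\alpha_k^{(z)}=\frac{\|A_{\mathcal J}\|_F^2\|r^{(z)}\|^2}{\|A_{\mathcal J}r^{(z)}\|^2},\qquad\alpha_k^{(x)}=\frac{\|A_{\mathcal I}\|_F^2\|r^{(x)}\|^2}{\|A_{\mathcal I}^\top r^{(x)}\|^2}.$$
We have $r^{(z)}\in\mathcal R(A_{\mathcal J}^\top)$. Since $b-z_{k+1}\in\mathcal R(A)$, we also have $r^{(x)}\in\mathcal R(A_{\mathcal I})$. Therefore
$$\rho_{\mathcal J}\le\alpha_k^{(z)}\le\kappa^2\rho_{\mathcal J},\qquad\rho_{\mathcal I}\le\alpha_k^{(x)}\le\kappa^2\rho_{\mathcal I}.\tag{3}$$
If a residual vanishes, the update is void and we assign any value in this range.

## 4 Convergence Analysis

We treat the auxiliary iterates first. Put $E_k=\mathbb E\|z_k-\hat z\|^2$ and $\Delta_k=E_k-E_{k+1}$.

**Theorem 4.1.** *For cRABEBK, $\sum_{k\ge0}E_k\le a\varrho^2/2$. For aRABEBK,*
$$E_k\le\|\hat y\|^2\Big(1+\frac k{4N}\Big)^{-\gamma}.$$

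*Proof.* Write $z_k=b-Aw_k$, where $w_0=0$ and each step adds $t_kr^{(z)}$ to block $\mathcal J$ of $w_k$, with $t_k=\alpha_k^{(z)}/\|A_{\mathcal J}\|_F^2$. The step lowers $\|z_k-\hat z\|^2$ by at least $t_k\|r^{(z)}\|^2$, with equality for the adaptive rule. Moreover,
$$\langle w_k-\hat x,A^\top z_k\rangle=-\|z_k-\hat z\|^2.$$

For a constant relaxation $\alpha\ge1$ this gives
$$\mathbb E\|w_{k+1}-\hat x\|^2\le\mathbb E\|w_k-\hat x\|^2-\frac{2\alpha}aE_k+\frac\alpha{a_0}\Delta_k.$$
Summation proves the first claim.

For the adaptive rule, let $D$ be the diagonal matrix equal to $\rho_{\mathcal J}$ on block $\mathcal J$. Put
$$v_k=D^{-1/2}(w_k-\hat x),\qquad q_k=-D^{1/2}A^\top z_k,\qquad R_k=\mathbb E\|v_k\|^2.$$
Let $M_k$ be diagonal and equal on block $\mathcal J$ to $\alpha_k^{(z)}/\rho_{\mathcal J}$, evaluated as if $\mathcal J$ were drawn. By (3), $I\preceq M_k\preceq\kappa^2I$. The conditional mean of $v_{k+1}-v_k$ is $-M_kq_k/a$, and
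$$\mathbb E\langle v_k,q_k\rangle=E_k,\qquad\mathbb E\langle q_k,M_kq_k\rangle=a\Delta_k,\qquad\mathbb E\|v_{k+1}-v_k\|^2\le\frac{\kappa^2}{a_0}\Delta_k.$$
We may assume $E_{k+1}>0$. Lemma 2.1, applied in the space of square-integrable random vectors, yields
$$R_{k+1}\le R_k\Big(1+\theta\frac{\Delta_k}{E_k}\Big)+\frac{\kappa^2}{a_0}\Delta_k\le R_k\Big(\frac{E_k}{E_{k+1}}\Big)^\theta+\frac{\kappa^2}{a_0}\Delta_k.$$
Multiply by $E_{k+1}^\theta$ and sum, using $\sum_kE_{k+1}^\theta\Delta_k\le\gamma E_0^{1+\theta}$ and $\kappa^2\gamma\le2\kappa$. With $u_k=E_k/E_0$ we obtain $R_k\le2\kappa\varrho^2u_k^{-\theta}$.

By the Cauchy-Schwarz inequality, $a\Delta_k\ge\mathbb E\|q_k\|^2\ge E_k^2/R_k$. Hence $u_k-u_{k+1}\ge u_k^{2+\theta}/(2\kappa N)$, and convexity gives
$$u_{k+1}^{-1-\theta}-u_k^{-1-\theta}\ge\frac{1+\theta}{2\kappa N}\ge\frac1{4N}.$$
Summing proves the second claim. ∎

We now pass to the primary iterates.

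**Theorem 4.2.** *For cRABEBK, $\mathbb E\|x_k-\hat x\|^2\le(1+\tau/2)\varrho^2$ for all $k$. For aRABEBK and $\kappa>1$,*
$$\mathbb E\|x_k-\hat x\|^2\le\varrho^2\left[1+\frac{8\tau\kappa^2}{1-\gamma}\Big(1+\frac{\min\{k,N_A\}}{4N}\Big)^{1-\gamma}\right].$$

*Proof.* Put $t=\alpha_k^{(x)}/\|A_{\mathcal I}\|_F^2$. For both methods, $t\|A_{\mathcal I}^\top r^{(x)}\|^2\le\|r^{(x)}\|^2$. Since $A_{\mathcal I}(x_k-\hat x)+r^{(x)}=-(z_{k+1}-\hat z)_{\mathcal I}$, expanding the square gives
$$\|x_{k+1}-\hat x\|^2\le\|x_k-\hat x\|^2-t\|A_{\mathcal I}(x_k-\hat x)\|^2+t\|(z_{k+1}-\hat z)_{\mathcal I}\|^2.$$
Consequently,
$$\mathbb E\|x_k-\hat x\|^2\le\|\hat x\|^2+\frac{\bar\alpha}a\sum_{j=1}^kE_j,$$
with $\bar\alpha=\tau$ for cRABEBK and $\bar\alpha=\tau\kappa^2$ for aRABEBK.

Apply Theorem 4.1 to this sum. In the adaptive case, compare the terms with $j\le k_0=\lfloor N_A\rfloor$ with an integral. For the remaining terms, $\Delta_j\ge\mathbb E\|A^\top z_j\|^2/a\ge E_j/N_A$ implies
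$$\sum_{j>k_0}E_j\le k_0E_{k_0}\le\sum_{j=1}^{k_0}E_j.\qquad∎$$

**Remark 4.1.** A Gaussian block of size $500\times20$, as in the experiments of [1], has $\kappa\approx1.5$ and $1-\gamma\approx0.08$. Theorem 4.2 thus allows only slow growth there. For large $\kappa$ the exponent is about $1-2/\kappa$.

## 5 Worst-Case Examples

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $\kappa>1$ and $\gamma'=1/(1+c\theta)$. There is $c_\kappa>0$ such that, for arbitrarily large $t$, one can find a consistent system and an index $k=tN\ge N_A/2$ satisfying the following.*

1. *The row blocks are single rows, the column blocks have two columns and condition number at most $\kappa$, and $\varrho\le2\|\hat x\|$.*
2. *The aRABEBK iterates satisfy*
$$\mathbb E\|x_k-\hat x\|^2\ge c_\kappa t^{1-\gamma'}\|\hat x\|^2,\qquad\min\{E_k,\ \mathbb E\|Ax_k-b\|^2\}\ge c_\kappa t^{-\gamma'}\|b\|^2.$$
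3. *The cRABEBK iterates satisfy $\mathbb E\|x_k-\hat x\|^2\le3e^{-t}\|\hat x\|^2$.*

*For $\kappa\ge1000$ one may take $\gamma'=800/\kappa$ and an absolute constant $c_\kappa$.*

We reduce the theorem to a differential equation, and then give one construction for $\kappa$ near $1$ and another for large $\kappa$.

### 5.1 Reduction to a differential equation

Put $K=\kappa^2$ and $\alpha_0=1+1/K$. For $r\in\mathbb R^2\setminus\{0\}$ let
$$\mu(r)=\frac{r_1^2+r_2^2}{r_1^2/K+r_2^2}\in[1,K],\qquad\Phi(r)=\mu(r)\,r,$$
and let $\Phi(0)=0$. The map $\Phi$ is Lipschitz, and $\Phi(sr)=s\Phi(r)$ for all real $s$. A *model* is a finite family $B_i\in\mathbb R^{2\times d}$ with $H=\sum_iB_i^\top B_i\succ0$. Its flow is
$$\dot e=-V(e),\qquad V(e)=\sum_iB_i^\top\Phi(B_ie).\tag{4}$$

**Proposition 5.1.** *Suppose that the smallest eigenvalue $\lambda$ of $H$ is simple, with unit eigenvector $u$, and let $T\ge1/\lambda$. Let $e$ solve (4) with $|\langle u,e(s)\rangle|\ge\ell>0$ on $[T/2,T]$. Put $S=\langle e(0),H^{-1}e(0)\rangle$.*

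*Then there are consistent systems depending on $\eta>0$, with blocks as in Theorem 5.1 and $\|b\|=\|e(0)\|$, and indices $k$, such that as $\eta\to0$*
$$\frac kN\to\frac{T\|e(0)\|^2}{\alpha_0S},\qquad\frac k{N_A}\to\frac{\lambda T}{\alpha_0},\qquad\frac\varrho{\|\hat x\|}\to1.$$
*For aRABEBK and small $\eta$,*
$$\min\{E_k,\ \mathbb E\|Ax_k-b\|^2\}\ge\frac{\ell^2}5,\qquad\frac{\mathbb E\|x_k-\hat x\|^2}{\|\hat x\|^2}\ge\frac{\ell^2}{5\lambda S}.$$
*For cRABEBK,*
$$\limsup_{\eta\to0}\frac{\mathbb E\|x_k-\hat x\|^2}{\|\hat x\|^2}\le\frac2S\big\langle e(0),H^{-1}\exp(-TH/\alpha_0)\,e(0)\big\rangle.$$

*Proof.* **The system.** Let $G=\operatorname{diag}(1/K,1)$ and $D_i=(G-\eta^2B_iB_i^\top)^{1/2}$. Take the column blocks and right-hand side
$$A_0=\begin{pmatrix}I_2\\0\end{pmatrix},\qquad A_i=\eta\begin{pmatrix}D_i\\\eta B_i^\top\end{pmatrix},\qquad b=\begin{pmatrix}0\\e(0)\end{pmatrix}.$$
Then $A_i^\top A_i=\eta^2G$, so the blocks have condition number at most $\kappa$. Also $a\to2$, and the constant column relaxation is $\alpha_0$.

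Multiplying $AA^\top$ on both sides by $\operatorname{diag}(I,\eta^{-2}I)$ gives a matrix that tends to $I\oplus H$. Thus $A$ has full row rank, and
$$\eta^4(AA^\top)^{-1}\to0\oplus H^{-1},\qquad\eta^4\|\hat x\|^2\to S.\tag{5}$$
Put $h=\alpha_0\eta^4/a$ and $k=\lfloor T/h\rfloor$. The three limits follow from (5) and $a_0=\alpha_0\eta^2$.

**The auxiliary iterates.** Write $z_j=(\eta p_j,e_j)$. A block $A_i$ with $i\ne0$ is drawn with probability $\alpha_0\eta^2/a$. Its adaptive step is
$$p_{j+1}-p_j=-D_i\Phi(B_ie_j+D_ip_j),\qquad e_{j+1}-e_j=-\eta^2B_i^\top\Phi(B_ie_j+D_ip_j).$$
Its constant step is the same with $\Phi$ replaced by the identity. Block $A_0$ leaves $e_j$ unchanged and multiplies $p_j$ by $0$ or by $1-\alpha_0/2$, respectively.

Since $\|e_j\|\le\|b\|$, for some $c_0,C>0$ independent of $\eta$ we have
$$\mathbb E\|p_{j+1}\|^2\le(1-c_0)\mathbb E\|p_j\|^2+C\eta^2(1+\mathbb E\|p_j\|^2).$$
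Hence $\mathbb E\|p_j\|^2=O(\eta^2)$. The adaptive increment of $e_j$ has conditional mean $-hV(e_j)+O(h\|p_j\|)$ and second moment $O(h\eta^2)$. Its martingale part therefore has variance $O(\eta^2)$ up to time $k$. Gronwall's inequality in $L^2$ gives
$$\max_{j\le k}\mathbb E\|z_j-(0,e(jh))\|^2\to0.\tag{6}$$
For cRABEBK the same holds with $e(s)$ replaced by $\exp(-sH)e(0)$.

**The primary iterates.** Multiply $A$ and $b$ on the left by an orthogonal matrix that makes the rows of $A$ mutually orthogonal, with norms $\sigma_i$. This only rotates the $z_j$. Use single rows as blocks, so that both row relaxations equal $1$.

Row $i$ is drawn with probability $\pi_i=\sigma_i^2/a$. It resets entry $i$ of the residual $b-Ax$ to the current entry of $z$ and leaves the other entries unchanged. Hence
$$\mathbb E(b-Ax_k)_i^2=(1-\pi_i)^kb_i^2+\sum_{j=1}^k\pi_i(1-\pi_i)^{k-j}\,\mathbb Ez_{j,i}^2.\tag{7}$$
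Moreover, $\|x_k-\hat x\|^2=\sum_i(b-Ax_k)_i^2/\sigma_i^2$.

For aRABEBK, take the smallest $\sigma_i$. By (5), $\sigma_i^2/\eta^4\to\lambda$ and its left singular vector tends to $(0,u)$ up to sign. The weights in (7) with $jh\ge T/2$ have limiting sum $1-e^{-\lambda T/(2\alpha_0)}>1/5$. Together with (6), this proves the lower bounds.

For cRABEBK, $\mathbb Ez_{j,i}=(1-\alpha_0\pi_i)^jb_i$, and $0\le1-\alpha_0\pi_i\le1-\pi_i$ for small $\eta$. Thus (7) gives
$$\mathbb E\|x_k-\hat x\|^2\le2\big\langle b,(AA^\top)^{-1}\exp(-kAA^\top/a)\,b\big\rangle+\frac1a\sum_{j\le k}\mathbb E\|z_j-\mathbb Ez_j\|^2.$$
The last term is $o(\eta^{-4})$ by the constant version of (6). Now apply (5). ∎

### 5.2 Nearly orthogonal blocks

In this construction the coordinates decay one after another. Through the nonlinearity of $\Phi$, each of them pushes a group of slower coordinates in a common direction, and the pushes add up.

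**Proposition 5.2.** *There are absolute constants $\epsilon_1,c>0$ such that the following holds when $0<\epsilon=K-1\le\epsilon_1$. For arbitrarily large $T$ there is a model with diagonal $H$, whose first entry is $1$ and whose last entry $1/T$ is its simple smallest eigenvalue. The last coordinate of the solution starting at the first unit vector satisfies*
$$e_*(s)^2\ge c\,\epsilon^2\,T^{-1+c\epsilon^2}\qquad(T/2\le s\le T).$$

*Proof.* All constants in this proof are absolute. We take $\epsilon$ small, and fix a large absolute constant $\Lambda$ at the end. The map $\Phi-\mathrm{id}$ is $C\epsilon$-Lipschitz, so
$$\|\Phi(p+q)-\Phi(p)-\Phi(q)\|\le C\epsilon\min\{\|p\|,\|q\|\}.\tag{8}$$

**The model.** Let $\beta$ be uniform on the three vectors $(1,0)$ and $(-\frac12,\pm\frac{\sqrt3}2)$. Then
$$\mathbb E\beta=0,\qquad\mathbb E\Phi(\beta)=(\varphi,0),\qquad\varphi=\frac{K\epsilon}{1+3K}\asymp\epsilon.$$
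Put $\bar\mu=\mathbb E\mu(\beta)\in[1,3/2]$.

Split the indices $0,\dots,ML$ into $\mathcal G_0=\{0\}$ and consecutive groups $\mathcal G_1,\dots,\mathcal G_L$ of size $M$. Add a last index $*=ML+1$. Let $\beta_j$, $j<*$, be independent copies of $\beta$.

For $g\ge1$, let $X_g$ be the sum of the first components of the $\beta_j$ with $j\in\mathcal G_g$. Let $\chi_g$ be the sign of $X_g$ minus a median, with ties broken independently at random so that $\mathbb E\chi_g=0$. Then $\mathbb E\chi_gX_g\asymp\sqrt M$. We can therefore choose $M\asymp\epsilon^{-2}$ so that
$$P=\varphi\,\mathbb E[\chi_gX_g]/\bar\mu\in[4,C].$$

Put $\varsigma_L=-1$ and $\varsigma_{g-1}=-\varsigma_g\chi_g$. Define $\psi_j=\varsigma_g\beta_j$ for $j\in\mathcal G_g$, and $\psi_*=(1,0)$. Each $\psi_j$ with $j<*$ has mean zero conditionally on all later ones. In particular, the $\psi_j$ are orthonormal in $L^2$.

Let $\lambda_j=\Lambda^{-j}$. For each outcome $o$ of this finite probability space, take
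$$B_oe=\sqrt{\mathbb P(o)}\sum_j\sqrt{\lambda_j}\,e_j\psi_j(o).$$
Then $H=\operatorname{diag}(\lambda_j)$.

**The equations.** Put $w_j=e_j/\sqrt{\lambda_j}$, $r_j=\lambda_jw_j$ and $Y_i=\sum_{j\ge i}r_j\psi_j$. Equation (4) becomes $\dot w_k=-\mathbb E\langle\psi_k,\Phi(Y_0)\rangle$. Define
$$d_{ik}=\mathbb E\big\langle\psi_k,\ \Phi(Y_i)-r_i\Phi(\psi_i)-\Phi(Y_{i+1})\big\rangle.$$
Then $d_{ik}=0$ for $k<i$. By (8) and Bessel's inequality, the vector $d_i=(d_{ik})_k$ satisfies
$$\|d_i\|\le C\epsilon\min\Big\{|r_i|,\sum_{j>i}|r_j|\Big\}.\tag{9}$$

For $i\in\mathcal G_g$, the number $\mathbb E\langle\psi_k,\Phi(\psi_i)\rangle$ is $0$ if $k<i$ and $\bar\mu$ if $k=i$. For $k>i$ it equals $\varphi\,\mathbb E[\varsigma_g\psi_{k,1}]$. This is $-\bar\mu P/M$ if $k\in\mathcal G_{g+1}$, it is $-\varphi$ if $g=L$ and $k=*$, and it is $0$ otherwise. With $\rho_g=\sum_{j\in\mathcal G_g}r_j$ and $\rho_{-1}=0$, telescoping gives
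$$\begin{aligned}\dot w_k&=-\bar\mu r_k+\frac{\bar\mu P}M\rho_{g-1}-\sum_{i\le k}d_{ik}\qquad(k\in\mathcal G_g),\\ \dot w_*&=-Kr_*+\varphi\rho_L-\sum_{i<*}d_{i*}.\end{aligned}\tag{10}$$

**The error terms.** Put $U_k=\sup_{s\ge0}e^{\lambda_ks/2}|w_k(s)|$. Let $f_k$ be the right side of (10) without its first term and without $d_{kk}$. Since $|d_{kk}|\le|r_k|/2$, we have $U_0=1$ and
$$U_k\le\int_0^\infty e^{\lambda_ks/2}|f_k|\,ds\qquad(k\ge1).\tag{11}$$
As $|f_k|\le C\epsilon\sum_{i<k}|r_i|$, induction shows that $U_k\le\sum_{i<k}U_i<\infty$.

Let $k_g$ be the last index of $\mathcal G_g$, and put $\Sigma_g=\sum_{k\le k_g}U_k$. The preceding bound gives $U_j\le2^{j-k_g}\Sigma_g$ for $j>k_g$. Bounding the minimum in (9) by a geometric mean, we get
$$\|d_i(s)\|\le C\epsilon\Lambda^{-1/2}\lambda_ie^{-\lambda_is/4}\Big(U_i+\sum_{j>i}\Lambda^{i+1-j}U_j\Big).$$
For $\Lambda\ge8$ it follows that
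$$\sum_{i\le k_g}\int_0^\infty e^{\lambda_{i+1}s/2}\|d_i\|\,ds\le C\epsilon\Lambda^{-1/2}\Sigma_g.\tag{12}$$
With $\lambda'=\lambda_{k_g+1}$, the definition of $U_k$ also gives
$$\int_0^\infty\lambda's\,e^{\lambda's/2}|\rho_g|\,ds\le C\Lambda^{-1}\Sigma_g.\tag{13}$$

**Growth.** Put $W_g=\int_0^\infty\rho_g\,ds$, and let $g\ge1$. Sum (11) over $\mathcal G_g$, using $\sum_{k\in\mathcal G_g}|d_{ik}|\le\sqrt M\|d_i\|$ and $\epsilon\sqrt M\le C$. By (12) and (13),
$$\Sigma_g\le\Sigma_{g-1}+\tfrac32P\|\rho_{g-1}\|_{L^1}+C\Lambda^{-1/2}\Sigma_g.\tag{14}$$

Variation of constants in (10) expresses $\rho_g$ as the convolution $P\,q_g*\rho_{g-1}$, up to an $L^1$ error of at most $C\Lambda^{-1/2}\Sigma_g$. Here
$$q_g(s)=\frac1M\sum_{k\in\mathcal G_g}\bar\mu\lambda_ke^{-\bar\mu\lambda_ks}$$
is a probability density on $[0,\infty)$. Translating it by $s$ changes it by at most $3\lambda_{k_{g-1}+1}s$ in $L^1$. Hence (13) gives
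$$\|\rho_g-PW_{g-1}q_g\|_{L^1}\le C\Lambda^{-1/2}\Sigma_g.\tag{15}$$

We claim that $\|\rho_g\|_{L^1}\le2W_g$ and $\Sigma_g\le24W_g$. For $g=0$ this holds because $w_0>0$ and $W_0\ge1/2$. Suppose it holds for $g-1$. If $\Lambda$ is large, (14) gives $\Sigma_g\le2(24+3P)W_{g-1}$, and the right side of (15) is then at most $W_{g-1}$. Thus
$$W_g\ge(P-1)W_{g-1},\qquad\|\rho_g\|_{L^1}\le(P+1)W_{g-1}.$$
Since $P\ge4$, the claim follows for $g$. In particular, $W_L\ge3^L/2$.

Finally, put $T=1/\lambda_*=\Lambda^{ML+1}$. For $s\in[T/2,T]$, the last equation of (10), with (12) and (13), gives
$$w_*(s)=\varphi e^{-K\lambda_*s}W_L+O(\epsilon\Lambda^{-1/2}W_L)\ge c\,\epsilon\,3^L$$
when $\Lambda$ is large. Since $e_*^2=w_*^2/T$ and $M\asymp\epsilon^{-2}$, the proposition follows. ∎

### 5.3 Ill-conditioned blocks

For large $\kappa$, we pass the error to a coordinate that decays half as fast, losing only a fraction $O(1/\kappa)$ of it, and repeat. We first do this with switches operated at prescribed times. We then show that time-independent terms of a model can imitate the switches. Throughout this subsection $\kappa\ge1000$.

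For linear forms $\sigma$ and $\omega$, write $[\sigma,\omega]$ for the term $B^\top\Phi(B\,\cdot)$ with $Be=(\sigma,\omega)$. It is the field $\mu(\sigma,\omega)(\sigma\nabla\sigma+\omega\nabla\omega)$, and it contributes $\sigma^2+\omega^2$ to the quadratic form of $H$. Positive multiples of terms are terms, and $[\sigma]:=[0,\sigma]$ is linear.

A *switch* is a field $g(s)[\sigma]$, where $\sigma\ne0$ and $g>0$ is constant except for one jump in $(0,T)$. A *network* is an equation $\mathcal M\dot e=-V_s(e)$, where $\mathcal M$ is a positive diagonal matrix of masses and $V_s$ is a finite sum of terms and switches. The energy $e^\top\mathcal Me$ of a network is nonincreasing. A network without switches has the form (4) in the coordinates $\mathcal M^{1/2}e$.

Consider a network with additional coordinates of mass $\varepsilon$. We say that it *simulates* a given equation if, for almost every initial value, the new coordinates can be initialized so that, as $\varepsilon\to0$, they stay bounded and the old ones converge uniformly on $[0,T]$ to the given solution.

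**Lemma 5.1.** *Suppose that the new coordinates obey $\varepsilon\dot\xi=-\phi_s(e,\xi)$. Suppose that on each of finitely many intervals covering $[0,T]$ there is a matrix $Q$ with $\phi_s(e,Qe)=0$ and*
$$\langle\phi_s(e,\xi),\xi-Qe\rangle\ge c\|\xi-Qe\|^2,\qquad c>0.$$
*Then the network simulates the equation obtained by substituting $\xi=Qe$.*

*Proof.* Take $\xi(0)=0$. The energy bounds $e$. On each interval, $y=\|\xi-Qe\|$ satisfies $\dot y\le-(c/\varepsilon-C)y+C$. Thus $y$ is bounded and $\int y\,ds=O(\varepsilon)$. Gronwall's inequality finishes the proof. ∎

Suppose that a sum of terms depends only on $\sigma$ and on one new coordinate $\omega$. At a point where its $\omega$-component vanishes, it acts as $g[\sigma]$, where $g\sigma^2=\sum\mu(Be)\|Be\|^2$. We call $g$ its *conductance* at that point.

**Lemma 5.2.** *There are $g_0\le18$ and $g_1\ge K$ such that, in any network, a switch rising from $g_0$ to $g_1$ is simulated by the terms*
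$$[\sqrt2\sigma,\ \omega-\sigma]+[\sqrt2\sigma,\ \omega+\sigma].\tag{16}$$
*The same holds for positive multiples.*

*Proof.* A positive multiple only rescales $\varepsilon$ in what follows. Put $\nu=2/K$. For $\omega>0$, direct calculation gives
$$\varepsilon\dot\omega=\omega\,\zeta(\omega/|\sigma|),\qquad\zeta(u)=-2\,\frac{X^2+(2-\nu)X+4\nu}{X^2+4\nu},\qquad X=u^2-1+\nu,$$
with $\zeta(\infty)=-2$. The numerator is convex in $X$. It is negative at $X=-1+\nu$ and at $X=-3\nu$, and positive at $X=0$. Hence $\zeta>0$ on $[0,u_1)$ and $\zeta<0$ on $(u_1,\infty]$, for some $u_1\in(1-4\nu,1)$. The conductance at $\omega=0$ is $g_0=18/(1+\nu)$. At $\omega=u_1|\sigma|$ it is
$$g_1\ge\frac4{\nu+(1-u_1)^2}\ge K.$$

**Generic initial values.** Let $\Theta_s$ be the flow of the original network. The map $\Psi(s,y)=\Theta_s^{-1}(y)$ on $[0,T]\times\ker\sigma$ is locally Lipschitz between spaces of equal dimension. By Rademacher's theorem and the area formula, it sends the points where it is singular or not differentiable to a null set. The slices at $0$, $T$ and the switching times also have null images. Choose $e(0)$ outside these sets.

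If $\sigma(e(s))=0$, then $\sigma(\dot e(s))\ne0$. Otherwise the derivative of $\Psi$ at $(s,e(s))$ would annihilate $(1,\dot e(s))$. Let $V'_s$ be the field without the switch in question. By compactness there is $r>0$ such that
$$\sigma(\mathcal M^{-1}V_s'(y))\ne0\quad\text{whenever }\sigma(y)=0\text{ and }\|y-e(s)\|\le r.\tag{17}$$

**The limit.** Let $s_0$ be the switching time, and take $\omega(0)=\exp(-\zeta(0)s_0/\varepsilon)$. The old coordinates are bounded by the energy. The coordinate $\omega$ is bounded because it decreases when $\omega>u_1|\sigma|$. Hence the old coordinates and $\varepsilon\log\omega$ are equi-Lipschitz. Let $\bar e$ and $\bar l$ be their uniform limits along a subsequence, and put $\bar\sigma=\sigma(\bar e)$. Then $\bar l\le0$ and $\bar l(0)=-\zeta(0)s_0$.

For every $s>0$ we have
$$\limsup\omega(s)\le u_1|\bar\sigma(s)|.\tag{18}$$
Indeed, otherwise $\zeta\le-c$ would hold throughout a fixed short interval ending at $s$, along a further subsequence. This would make $\bar l$ positive at the start of that interval.

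Now work up to the first time at which $\|\bar e-e\|=r$. On the set $\{\bar\sigma=0\}$, the force (16) tends to zero by (18). So $\mathcal M\dot{\bar e}=-V'_s(\bar e)$ almost everywhere on this set. Since also $\dot{\bar\sigma}=0$ almost everywhere on it, (17) shows that the set is null.

Where $\bar l<0$ we have $\omega\to0$, and hence $\dot{\bar l}=\zeta(0)$ almost everywhere. Therefore
$$\bar l(s)=\min\{0,\ \zeta(0)(s-s_0)\}.$$
For $s>s_0$ this forces $\liminf\omega(s)\ge u_1|\bar\sigma(s)|$. Otherwise $\zeta\ge c$ would hold on a short interval ending at $s$, making $\bar l$ negative after $s_0$.

Thus $\omega\to0$ before $s_0$ and $\omega\to u_1|\bar\sigma|$ after $s_0$. So $\bar e$ solves the original network. By uniqueness $\bar e=e$, and the distance $r$ is never reached. ∎

**Lemma 5.3.** *Let $1<\Gamma\le K/200$. By at most two simulations, a switch from $1$ to $\Gamma$, or from $\Gamma$ to $1$, can be replaced by time-independent terms with private new coordinates. Minimizing their quadratic form over these coordinates leaves $c^\uparrow\sigma^2$ or $c^\downarrow\sigma^2$, respectively. The constants $c^\uparrow,c^\downarrow$ lie in $(1/2,1]$ and depend only on $K$ and $\Gamma$.*

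*Proof.* Scaling a switch and adding a fixed multiple of $[\sigma]$ produces any smaller ratio of its two values. So Lemma 5.2 provides all rising switches with ratio at most $K/18$.

For a falling switch, let $g$ rise from $18$ to $K$ and use
$$[\sigma,\omega]+18[\omega+\sigma]+g(s)[\omega-\sigma].$$
Its $\omega$-component is $\mu(\sigma,\omega)\omega+18(\omega+\sigma)+g(\omega-\sigma)$.

Before the jump this equals $(\mu+36)\omega$, and the conductance at $\omega=0$ is $K+36$.

After the jump it is strongly increasing in $\omega$, because $\partial_\omega(\mu\omega)\ge-K/8$. Checking its sign at $\omega=\sigma/2$ and $\omega=\sigma$ shows that it vanishes at $\omega=u_2\sigma$ with $u_2\in(1/2,1)$. The vanishing gives $K(1-u_2)\le38.5$. Hence the conductance is at most
$$(u_2+1/u_2)^2+18(1+u_2)^2+K(1-u_2)^2<98.$$
Lemma 5.1 now provides a falling switch with ratio at least $K/98$. Its inner rising switch is then removed by Lemma 5.2.

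Both available ratios are at least $2\Gamma$. When we adjust the two values to $1$ and $\Gamma$, the added multiple of $[\sigma]$ is therefore at least $1/2$. This gives the lower bound on $c^\uparrow$ and $c^\downarrow$. For the upper bound, evaluate the quadratic form at the state of conductance $1$ and use $\mu\ge1$. ∎

**Proposition 5.3.** *Let $L\ge3$ and $T=2^L$. There is a sequence of models on a fixed space, with solutions $e=(e_0,e_1,\dots)$, such that $e(0)$ tends to the first unit vector,*
$$H^{-1}\to\operatorname{diag}(1/h_0,\dots,1/h_L)\oplus0,\qquad e_L(s)\ge\tfrac18T^{-400/\kappa}\quad\text{on }[T/2,T].$$
*Here $h_0\in(1/2,1]$, $h_LT\in(1,2]$, and $h_L<h_l$ for $l<L$.*

*Proof.* Put $\omega_0=\kappa/15$ and $\Gamma=\omega_0^2+1\le K/200$. The coordinates $e_0,\dots,e_L$ have unit mass and start at $(1,0,\dots,0)$. Stages $l=0,\dots,L-1$ occupy consecutive time intervals of lengths $2^l/\omega_0$, starting at time $0$.

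**The network.** Stage $l$ has its own vector $\xi\in\mathbb R^M$, constrained by $\sum_i\xi_i=0$ and written in orthonormal coordinates of small mass. At all times it contributes the field
$$\frac{2^{-l}}M\sum_{i=1}^M\Big(g_i^\uparrow(s)[e_l+\xi_i]+g_i^\downarrow(s)[e_{l+1}-\xi_i]\Big).$$
The pair $(g_i^\uparrow,g_i^\downarrow)$ jumps from $(1,\Gamma)$ to $(\Gamma,1)$ when the fraction $(i-\frac12)/M$ of the stage has elapsed.

By Lemma 5.1 we may eliminate $\xi$ by minimization. If a fraction $\vartheta$ of the pairs has jumped, the resulting field is the gradient of $2^{-l-1}Q_\vartheta(e_l,e_{l+1})$, where
$$Q_\vartheta(p,q)=p^2+q^2+\omega_0^2\big(\vartheta p-(1-\vartheta)q\big)^2+\frac{2(\Gamma-1)}{\Gamma+1}\vartheta(1-\vartheta)(p+q)^2.$$
This form is diagonal for $\vartheta=0$ and $\vartheta=1$. During stage $l$, the pair $(e_l,e_{l+1})$ is therefore decoupled from the other coordinates, and it starts with $e_{l+1}=0$.

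**One stage.** As $M\to\infty$, the equation of this pair, in the time variable $\vartheta\in[0,1]$, tends to
$$y'=-\big(\omega_0\,\mathbf n\mathbf n^\top+\omega_0^{-1}R_\vartheta\big)y,\qquad\mathbf n=(\vartheta,\vartheta-1),\qquad0\preceq R_\vartheta\preceq4I.$$
The matrix $R_\vartheta$ includes the diagonal contributions of the neighbouring stages. Let $y(0)=(1,0)$, so that $\|y\|\le1$.

Let $y_\perp$ and $y_\parallel$ be the components of $y$ along $\mathbf n$ and $(1-\vartheta,\vartheta)$. This frame turns through the angle $\pi/2$ at speed $\|\mathbf n\|^{-2}\le2$. Hence
$$|y_\perp|'\le-\tfrac{\omega_0}2|y_\perp|+3,\qquad y_\perp(0)=0,$$
and so $|y_\perp|\le6/\omega_0$. It follows that
$$y_2(1)=y_\parallel(1)\ge1-\frac\pi2\cdot\frac6{\omega_0}-\frac4{\omega_0}>1-\frac{210}\kappa.$$
Fix $M$ so large that this bound holds in every stage. The stages end before $T/2$, and afterwards $e_L$ decays at rate $2/T$. On $[T/2,T]$ we obtain
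$$e_L\ge e^{-2}(1-210/\kappa)^L>\tfrac18T^{-400/\kappa}.$$

**Removing the switches.** Introduce the coordinates $\xi$, and then remove the switches one at a time by Lemma 5.3. Before each simulation, perturb the initial value by an arbitrarily small amount if necessary. There are finitely many simulations, and at each one the new mass may be chosen as small as we wish. Thus the bound on $e_L$ persists, and all added coordinates are arbitrarily small after multiplication by $\mathcal M^{1/2}$.

The quadratic form $H_1$ of the final network is positive definite and does not depend on the masses. The model has $H^{-1}=\mathcal M^{1/2}H_1^{-1}\mathcal M^{1/2}$. As the added masses tend to zero, this tends to the inverse of the Schur complement on $e_0,\dots,e_L$, extended by zero. By Lemma 5.3 and $\sum_i\xi_i=0$, that Schur complement is
$$\sum_{l<L}2^{-l}\big(c^\uparrow e_l^2+c^\downarrow e_{l+1}^2\big).$$
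Its diagonal entries have the stated properties. ∎

### 5.4 Proof of the theorem and consequences

*Proof of Theorem 5.1.* For $\kappa^2\le1+\epsilon_1$, apply Proposition 5.1 to the model of Proposition 5.2. Here $S=1$, $\lambda=1/T$ and $t\to T/\alpha_0$. The bound for cRABEBK is $2e^{-T/\alpha_0}$. The claims follow with $1-\gamma'$ a positive absolute multiple of $(\kappa-1)^2$.

For $\kappa\ge1000$, apply Proposition 5.1 to a model sufficiently far along the sequence of Proposition 5.3, with $\ell=T^{-400/\kappa}/10$. Then $S$, $\lambda$ and $t$ are arbitrarily close to $1/h_0$, $h_L$ and $Th_0/\alpha_0$. The bound for cRABEBK is arbitrarily close to $2e^{-t}$. This gives $\gamma'=800/\kappa$ with an absolute constant $c_\kappa$.

For the intermediate values of $\kappa$, use the examples with $\kappa^2=1+\epsilon_1$. In all three ranges, $1/\gamma'-1$ is at least an absolute multiple of $\theta$. ∎

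**Remark 5.1.** Since $k\ge N_A/2$ in the examples, Theorems 4.2 and 5.1 also bound the worst relative peak error between the powers $1-\gamma'$ and $1-\gamma$ of $N_A/N$. For the auxiliary iterates, reaching $E_k\le\varepsilon\|\hat y\|^2$ takes at most $N/(2\varepsilon)$ steps with constant relaxation. With adaptive relaxation the worst-case count is $N\varepsilon^{-1-\Theta((\kappa-1)^2/\kappa)}$. This happens although, from any given state, each adaptive column step reduces the error at least as much as the constant one.

**Remark 5.2.** The examples persist for $f(x)=\lambda\|x\|_1+\frac12\|x\|_2^2$ with any fixed $\lambda>0$. Multiplying $b$ by a large factor is equivalent to letting $\lambda\to0$. The $z_k$ do not depend on $f$, and for single-row blocks both $x_k$ and the solution are continuous at $\lambda=0$.

**Corollary 5.1.** *For every $\kappa>1$ there are a Hilbert-Schmidt operator $A$ on $\ell^2$, with blocks as in Theorem 5.1, and $b\in\mathcal R(A)$, such that $\mathbb E\|x_k-A^\dagger b\|^2\to0$ for cRABEBK, while for aRABEBK*
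$$\limsup_{k\to\infty}\mathbb E\|x_k-A^\dagger b\|^2=\infty.$$

*Proof.* In Proposition 5.1, append a decoupled multiple of $I_2$ with zero right-hand side, chosen so that the original matrix carries the fraction $2^{-j}$ of the squared Frobenius norm. The proof is unchanged apart from the value of $a$, because $A_0$ is still drawn with probability bounded away from zero.

For each $j\ge1$, choose such a system with $\varrho\le2\|\hat x\|$ whose relative mean-square error under aRABEBK exceeds $8^j$ at some iteration. Discard the appended block, and rescale so that $\|A^{(j)}\|_F^2=\|\hat x^{(j)}\|^2=2^{-j}$. Take the direct sum over $j$.

The $j$-th component of either iteration has the same law as the iteration for the $j$-th padded system. For aRABEBK, its mean-square error therefore exceeds $4^j$ at some iteration. For cRABEBK, it tends to zero by [4] and is always at most $8\cdot2^{-j}$ by Theorem 4.2. Dominated convergence completes the proof. ∎

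## 6 Conclusion

Adaptive relaxation preserves the linear convergence of the extended method, but it removes the stability that constant relaxation provides. For every block condition number $\kappa>1$, the mean-square error can grow as a power of the iteration number before it decreases. We have determined the order of $1/\gamma-1$ for this power over the whole range of $\kappa$.

The best absolute constant in that order remains open, and the constants in our lower bounds are far from those in the upper bounds. The examples are large and highly structured, so they do not conflict with the experiments of [1]. It would be useful to identify classes of matrices on which the adaptive method is provably stable.

## References

[1] Z. Dong, A. Xiao, G. Yin, J. Yin, Adaptive randomized extended Bregman-Kaczmarz method for combined optimization problems, arXiv:2601.11157.

[2] Z. Dong, A. Xiao, G. Yin, J. Yin, A relaxed randomized averaging block extended Bregman-Kaczmarz method for combined optimization problems, arXiv:2512.09825.

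[3] A. Zouzias, N. M. Freris, Randomized extended Kaczmarz for solving least squares, SIAM J. Matrix Anal. Appl. 34 (2013).

[4] K. Du, W.-T. Si, X.-H. Sun, Randomized extended average block Kaczmarz for solving least squares, SIAM J. Sci. Comput. 42 (2020).

[5] F. Schöpfer, D. A. Lorenz, L. Tondji, M. Winkler, Extended randomized Kaczmarz method for sparse least squares and impulsive noise problems, arXiv:2201.08620.

[6] I. Necoara, Faster randomized block Kaczmarz algorithms, SIAM J. Matrix Anal. Appl. 40 (2019).

[7] Y. Zeng, D. Han, Y. Su, J. Xie, On adaptive stochastic extended iterative methods for solving least squares, arXiv:2405.19044.

[8] Q. Jin, X. Lu, L. Zhang, Stochastic mirror descent method for linear ill-posed problems in Banach spaces, arXiv:2207.06584.

[9] Z. Lu, L. Xiao, On the complexity analysis of randomized block-coordinate descent methods, Math. Program. 152 (2015).

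[10] R. A. DeVore, V. N. Temlyakov, Some remarks on greedy algorithms, Adv. Comput. Math. 5 (1996).

[11] T. G. Kurtz, Solutions of ordinary differential equations as limits of pure jump Markov processes, J. Appl. Probab. 7 (1970).

[12] A. N. Tikhonov, Systems of differential equations containing small parameters in the derivatives, Mat. Sb. 31 (1952).

[13] E. Kopecká, V. Müller, A product of three projections, Studia Math. 223 (2014).
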